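\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A Long Delay Restores Well-Posedness of Nondegenerate Mean-Field Games on Arbitrary Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field games with common noise in which the states and controls of the population act on each agent after a delay $\theta$. The games are set on the torus, with nondegenerate individual noise, bounded coefficients, a Lipschitz minimizer of the Hamiltonian, and a terminal cost that does not depend on the population. We prove that once $\theta$ exceeds a threshold independent of the horizon, the game has exactly one equilibrium on every horizon, and this equilibrium is adapted to the common noise. No monotonicity is assumed, and the Lipschitz constant $L$ of the interaction is arbitrary. For large $L$ the threshold is at most $\kappa^{-1}(\log L+\log\log L)+O(1)$, where $\kappa$ is a mixing rate of a single agent. For an explicit family of games our condition is sharp up to a constant factor in $L$. For interaction through a Hilbert-valued average, the decentralized strategies form an $O(N^{-1/2})$-Nash equilibrium. For the linear-quadratic-Gaussian delay game of Li and Wang, with full actuation and a positive definite state cost, we give a criterion for solvability on all horizons. In a scalar case it yields the exact critical coupling, beyond which common noise leaves no equilibrium on any long horizon.
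\end{abstract}

\section{Introduction}

Mean-field game (MFG) theory \cite{HMC,LL} replaces a game among many small agents by a single control problem together with a consistency condition, also called the Nash certainty equivalence (NCE) system. This system runs both forward and backward in time. On long horizons it may have several solutions \cite{BF}. With common noise, the general existence theory gives only weak solutions, which need not be adapted to that noise \cite{CDL}. A basic question is therefore which games are well posed on an arbitrary horizon.

The known answers are mainly of three kinds. The first imposes a sign on the interaction, through Lasry--Lions monotonicity \cite{LL,CDLL}, displacement monotonicity \cite{GMMZ}, or related conditions \cite{GM}. The second makes the interaction, or its non-monotone part, small compared with the diffusion or a discount rate \cite{CP,CCDE,YAB}. The third uses a suitable common noise as a regularizer \cite{De,DM}.

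In many models the population affects an agent only after some time. Li and Wang \cite{LW} introduced a linear-quadratic-Gaussian (LQG) game with common noise in which the control average enters the dynamics with a delay $\theta$. Their aim was a consistency condition valid on an arbitrary horizon. Other linear-quadratic games with delay or memory are studied in \cite{BCLY,CFMS,FZ,ANV}. The recent work \cite{FMP} on linear-quadratic Volterra games obtains well-posedness on short horizons, and on long ones under monotonicity. The nonlinear theory of \cite{Fo}, which has no common noise, also obtains uniqueness from monotonicity. A purely delayed interaction, however, does not fit the usual monotonicity argument. For a cost $f(x,\mu_{t-\theta})$ that argument needs
\[
\int_0^{T}\!\!\int\big[f(x,\mu_{t-\theta})-f(x,\mu'_{t-\theta})\big](\mu_t-\mu'_t)(dx)\,dt\ge0
\]
for flows with the same history. When $T=2\theta$, exchanging the two flows on $[\theta,2\theta]$ reverses the sign. So the inequality holds for all flows only if the population has no influence on the agent's choice.

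We show that the delay is itself a source of well-posedness. The main result, Theorem \ref{main}, concerns nonlinear games on the torus with nondegenerate individual noise, under the boundedness and Lipschitz assumptions (H1)--(H2) below. The drift and the running cost may depend on the delayed joint law of states and controls, with any Lipschitz constant $L$. The terminal cost depends only on the agent's own state. There are constants $\kappa,c>0$, independent of $L$ and of the horizon, such that
\begin{equation}\label{intro}
\theta\ge1/\kappa,\qquad L\,\theta\,e^{-\kappa\theta}<c
\end{equation}
imply existence and uniqueness of an equilibrium on every horizon. This equilibrium is adapted to the common noise and is the limit of iterated best responses. Every game in the class satisfies \eqref{intro} for large $\theta$, and the horizon may then be any multiple of $\theta$. Distributed delays are covered as well. In Proposition \ref{sharp} we exhibit games with three equilibria as soon as $L\theta e^{-\kappa\theta}$ exceeds another constant.

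The mechanism is as follows. Noise makes an agent's state forget its past at rate $\kappa$, so a present decision depends on conditions $\tau$ time units ahead with weight about $e^{-\kappa\tau}$. The best response is therefore Lipschitz, uniformly in the horizon, even for perturbations that grow like $e^{\lambda t}$ with $\lambda<\kappa$. On such perturbations a delay acts as a contraction with factor $e^{-\lambda\theta}$. The interaction has not become weak. Stationary equilibria do not feel the delay and all of them survive, but the past now determines which path is followed.

We also return to the model of \cite{LW}. The continuation argument used there solves the individual problem for a frozen mean field. It does not apply to the closed NCE system, and Theorem \ref{lqg2} shows that this system can be unsolvable under the hypotheses of \cite{LW}. For a fully actuated model with a positive definite state cost, Theorem \ref{lqg1} gives a sufficient condition for solvability on all horizons. It identifies the critical coupling exactly in the scalar example of Theorem \ref{lqg2}.

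Two earlier works are closest to ours. Cecchin, Conforti, Durmus and Eichinger \cite{CCDE} use horizon-uniform stability estimates and a contraction in weighted norms to treat \emph{small} interactions, without delay or common noise. Our Lemmas \ref{mix} and \ref{back} are estimates of the same type, for random coefficients. What is new here is that a delay removes the smallness condition, at a rate that can be identified sharply. In economics, Adser\`a and Ray \cite{AR} showed in a two-sector perfect-foresight model that lagged positive externalities can prevent expectations from overturning history. Their result relies on the sign of the externality and allows arbitrarily short lags. We know of no earlier general result of this kind for MFGs.

Section 2 sets up the game. Section 3 derives the limiting optimal control and proves the main theorem. Section 4 establishes the $\epsilon$-Nash property. Section 5 treats the quadratic Hamiltonian, the sharpness example and the LQG model.

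\section{Problem formulation}

Let $(\Omega,\G,(\G_t)_{t\ge0},P)$ satisfy the usual conditions and carry a $(\G_t)$-Brownian motion $W^0$. The filtration $(\G_t)$ is the public information. It may be larger than the filtration of $W^0$. We write $\E_t=\E[\,\cdot\,|\G_t]$. The state space is $\T^d=\R^d/2\pi\mathbb Z^d$, $\|\cdot\|$ is the supremum norm on $\T^d$, and $D$ is the gradient in $x$.

Controls take values in a compact set $U\subset\R^{d'}$. Let $Z$ be a closed convex subset of the unit ball of a separable Banach space $(\mathcal E,|\cdot|)$. The population acts through a statistic $\varphi:\T^d\times U\to Z$, whose history is a given function $\eta:(-\infty,0)\to Z$. The delay is described by a probability measure $\nu$ on $[0,\infty)$, the main example being $\nu=\delta_\theta$. For a $Z$-valued process $z$ on $[0,T]$, always extended by $z_t=\eta_t$ for $t<0$, put
\[
(\nu*z)_t=\int_{[0,\infty)}z_{t-s}\,\nu(ds),\qquad \widehat\nu(\lambda)=\int_{[0,\infty)}e^{-\lambda s}\,\nu(ds).
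\]

There are $N$ agents $\mathcal A_1,\dots,\mathcal A_N$, with states
\begin{equation}\label{dyn}
\left\{
\begin{aligned}
dx^i_t&=b(t,x^i_t,u^i_t,m^i_t)\,dt+dW^i_t+\sigma^0dW^0_t,\qquad x^i_0\sim\mu_0,\\
m^i&=\nu*z^i,\qquad z^i_t=\frac1{N-1}\sum_{j\ne i}\varphi(x^j_t,u^j_t)\quad(t\ge0),
\end{aligned}\right.
\end{equation}
where $\sigma^0$ is a constant matrix, possibly zero. The cost of $\mathcal A_i$ is
\begin{equation}\label{cost}
\mathcal J^i(u^i,u^{-i})=\E\Big[\int_0^T\ell(t,x^i_t,u^i_t,m^i_t)\,dt+g(x^i_T)\Big].
\end{equation}
A strategy is a $U$-valued progressive functional of the public information and of the paths of all $N$ states. Equation \eqref{dyn} is solved by Girsanov's theorem. Under the reference measure, the processes $x^i-\sigma^0W^0$ are independent Brownian motions with initial law $\mu_0$, independent of $\G_\infty$.

The coefficients are defined for all $t\ge0$. We make the following assumptions, with constants $0<K_0\le K$ and $L>0$.
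\begin{description}
\item[(H1)] The maps $b,\ell,\varphi,\eta$ are Borel, $g\in C^1(\T^d)$, and $|b|\le K_0$, $|\ell|\le K$, $|Dg|\le K$. In the variable $u$, $\ell$ is continuous and $b,\varphi$ are $K$-Lipschitz. In the variable $m\in Z$, $b$ and $\ell$ are $L$-Lipschitz.
\item[(H2)] The function $h(t,x,u,p,m)=b(t,x,u,m)\cdot p+\ell(t,x,u,m)$ has a unique minimizer $\widehat u(t,x,p,m)$ in $U$, and
\[
|\widehat u(t,x,p,m)-\widehat u(t,x,p',m')|\le K|p-p'|+KL(1+|p|)|m-m'|.
\]
\end{description}
The Hamiltonian $H=\min_{u\in U}h$ then satisfies $|H(t,x,0,m)|\le K$ and
\begin{equation}\label{Hlip}
|H(t,x,p,m)-H(t,x,p',m')|\le K_0|p-p'|+L(1+|p|)|m-m'|.
\end{equation}

\begin{remark}
Assumption (H2) holds, for $K$ large enough, if $U$ is convex, $b$ is affine in $u$, $\ell$ is $C^1$ and uniformly strongly convex in $u$, and $\partial_ub,\partial_u\ell$ are $L$-Lipschitz in $m$. Arbitrary $W_1$-Lipschitz dependence on the joint law of state and control is included. To see this, take $\varphi(x,u)=\delta_{(x,u)}$ and $Z=\mathcal P(\T^d\times U)$, and let $\mathcal E$ be the completion of the signed measures in the bounded-Lipschitz norm.
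\end{remark}

\textbf{Problem (LD).} For a small $\epsilon\ge0$, find strategies $\bar u^1,\dots,\bar u^N$ such that
\[
\mathcal J^i(\bar u^i,\bar u^{-i})\le\mathcal J^i(u^i,\bar u^{-i})+\epsilon
\]
for every $i$ and every strategy $u^i$. Such a profile is an \emph{$\epsilon$-Nash equilibrium}.

\section{The limiting optimal control and the NCE system}

An \emph{admissible system} is an extension of the probability space, with a filtration $\F_t\supset\G_t$, an $\F_0$-measurable $x_0$ and an $(\F_t)$-adapted $W$, such that:
\begin{description}
\item[(A1)] $\F_t$ and $\G_\infty$ are conditionally independent given $\G_t$, for each $t$;
\item[(A2)] $W$ is a Brownian motion for $(\F_t\vee\G_\infty)$, and $x_0$ has law $\mu_0$ and is independent of $\G_\infty$.
\end{description}
Both properties are preserved by a Girsanov change of the drift of $W$ with a bounded $(\F_t)$-progressive integrand. Indeed, the density process is $(\F_t)$-adapted and is a martingale for $(\F_t\vee\G_\infty)$.

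\medskip
\textbf{Problem (LLD).} Given a $(\G_t)$-progressive $Z$-valued process $m$, minimize
\[
J(u)=\E\Big[\int_0^T\ell(t,x_t,u_t,m_t)dt+g(x_T)\Big],\qquad dx_t=b(t,x_t,u_t,m_t)dt+dW_t+\sigma^0dW^0_t,
\]
over all admissible systems and all $(\F_t)$-progressive solutions $(x,u)$ with $u_t\in U$.

\begin{definition}
A \emph{mean-field equilibrium} is a $(\G_t)$-progressive $Z$-valued process $z$ such that Problem (LLD) with $m=\nu*z$ has an optimal pair satisfying $z_t=\E_t[\varphi(x_t,u_t)]$ for a.e.\ $t$. It is \emph{strong} if it has a version adapted to the augmented filtration of $W^0$.
\end{definition}

We identify processes that agree $dt\otimes P$-a.e. The definition allows equilibria that depend on extra public randomness, as the weak solutions of \cite{CDL} do. We shall see that the process $\E_t[\varphi(x_t,u_t)]$ is the same for all optimal pairs. We denote it by $\Phi(z)$, so that equilibria are the fixed points of $\Phi$.

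\begin{theorem}\label{main}
Let {\rm(H1)--(H2)} hold. There are constants $\kappa=\kappa(d,K_0)\in(0,\frac12]$ and $C_*=C_*(d,K_0,K)$ with the following property. Suppose that
\begin{equation}\label{cond}
\varrho:=\frac{C_*L\,\widehat\nu(\lambda)}{\kappa-\lambda}<1\qquad\text{for some }\lambda\in[0,\kappa).
\end{equation}
Then the following hold for every horizon $T$, every public filtration, and all $\sigma^0,\mu_0,\eta$.
\begin{itemize}
\item[(i)] There is exactly one mean-field equilibrium $z$, and it is strong.
\item[(ii)] From any initial guess, the iterates $z^{n+1}=\Phi(z^n)$ satisfy $|z^n_t-z_t|\le2\varrho^ne^{\lambda t}$.
\item[(iii)] Let $z'$ be the equilibrium for a horizon $T'\ge T$ and any terminal cost allowed by {\rm(H1)}. Then $|z_t-z'_t|\le C_*(1-\varrho)^{-1}e^{-\lambda(T-t)}$ on $[0,T]$.
\end{itemize}
Moreover, there is $c_1=c_1(d)\ge1$ such that, if $K_0\le1/(4c_1)$, one may take $\kappa=\frac12-c_1K_0$ and $C_*=C_*(d,K)$.
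\end{theorem}

\begin{corollary}\label{cor}
Under {\rm(H1)--(H2)}, the conclusions of Theorem \ref{main} hold in each of the following cases.
\begin{itemize}
\item[(a)] $\nu$ is supported in $[\theta,\infty)$, $\theta\ge1/\kappa$ and $eC_*L\theta e^{-\kappa\theta}<1$. For $L\ge e$, both inequalities hold whenever
\[
\theta\ge\kappa^{-1}(\log L+\log\log L)+C(d,K_0,K).
\]
\item[(b)] $\nu(ds)=\theta^{-1}e^{-s/\theta}ds$ and $\theta\ge4C_*L/\kappa^2$.
\end{itemize}
\end{corollary}

The proofs are given after four lemmas. From now on we replace $x_t$ by $x_t-\sigma^0W^0_t$. The common noise then disappears from the dynamics, and the coefficients become random:
\[
b_t(x,u,m)=b(t,x+\sigma^0W^0_t,u,m).
\]
We define $\ell_t,\varphi_t,h_t,H_t,\widehat u_t$ in the same way, and keep the letter $g$ for $g(\cdot+\sigma^0W_T^0)$. The constants in (H1)--(H2) are unchanged.

Let $S_\tau=e^{\tau\Delta/2}$ be the heat semigroup on $\T^d$, and let $\chi(\tau)=1+\tau^{-1/2}$. For some $c_0=c_0(d)$,
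\begin{equation}\label{heat}
\|DS_\tau\psi\|\le c_0\chi(\tau)e^{-\tau/2}\|\psi\|,\qquad\|DS_\tau\psi\|\le c_0e^{-\tau/2}\|D\psi\|.
\end{equation}
We use It\^o's formula in the following form. Let $dx_r=\beta_rdr+dW_r$ with $\beta$ bounded and progressive, and let $w_t=S_{s-t}\psi+\int_t^sS_{r-t}f_r\,dr$. Then
\begin{equation}\label{ito}
\E\Big[\psi(x_s)+\int_t^s\big(f_r(x_r)-Dw_r(x_r)\cdot\beta_r\big)dr\,\Big|\,\F_t\vee\G_\infty\Big]=w_t(x_t).
\end{equation}
For smooth deterministic $\psi,f$ this is the usual formula. Since $\chi$ is locally integrable, the identity is stable under bounded pointwise limits of $(\psi,f)$. By the monotone class theorem it holds for all bounded jointly measurable fields $\psi,f$ whose randomness is $\G_\infty$-measurable. By truncation it also holds when $\|f_r\|\le C\chi(s-r)$.

\begin{lemma}\label{mix}
Let $\gamma$ be a Borel vector field on $[0,T]\times\T^d$ with $|\gamma|\le K_0$. For bounded Borel $\psi$, the equation
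\begin{equation}\label{Qeq}
w_t=S_{s-t}\psi+\int_t^sS_{r-t}(\gamma_r\cdot Dw_r)\,dr
\end{equation}
has a unique solution $w_t=Q^\gamma_{t,s}\psi$ with $\|Dw_t\|=O(\chi(s-t))$. The $Q^\gamma_{t,s}$ are the transition operators of every weak solution of $dx_t=\gamma_t(x_t)dt+dW_t$. There are $C_0$ and $\kappa\in(0,\frac12]$, depending only on $(d,K_0)$, such that
\begin{equation}\label{grad}
\|DQ^\gamma_{t,s}\psi\|\le k(s-t)\|\psi\|,\qquad\|DQ^\gamma_{t,s}\psi\|\le C_0e^{-\kappa(s-t)}\|D\psi\|,
\end{equation}
where $k(\tau)=C_0\chi(\tau)e^{-\kappa\tau}$ and the second bound is for $\psi\in C^1$. If $K_0\le1/(4c_1)$, one may take $C_0=2c_0$ and $\kappa=\frac12-c_1K_0$.
\end{lemma}

\begin{proof}
Choose $a>0$ with
\begin{equation}\label{a}
3c_0K_0\int_0^\infty\chi(r)e^{-ar}dr=3c_0K_0\big(a^{-1}+\sqrt{\pi/a}\,\big)\le\tfrac12 .
\end{equation}
For $K_0\le1$ we can take $a=c_1K_0$ with $c_1=c_1(d)\ge1$. Splitting at $r=\tau/2$ and using $\chi(\tau/2)\le\sqrt2\chi(\tau)$ gives
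\[
\int_0^\tau\chi(\tau-r)e^{-a(\tau-r)}\chi(r)\,dr\le3\chi(\tau)\int_0^\infty\chi(r)e^{-ar}dr .
\]
By \eqref{heat}, the gradient of \eqref{Qeq} is therefore a fixed point problem for a $\frac12$-contraction in the norm $\sup_\tau e^{(1/2-a)\tau}\|Dw_{s-\tau}\|/\chi(\tau)$. The same holds for this norm without the factor $1/\chi$. This gives existence, uniqueness, and \eqref{grad} with $2c_0$ and $\frac12-a$ in place of $C_0$ and $\kappa$. In particular the last assertion holds. Formula \eqref{ito} with $f=\gamma\cdot Dw$ identifies the transition operators.

For general $K_0$ we have so far \eqref{grad} for $s-t\le1$. For a Borel set $A$ of normalized Lebesgue measure $|A|$, Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
Q^\gamma_{t,t+1}1_A(x)\ge e^{-K_0^2}\big(S_11_A(x)\big)^2\ge c_2|A|^2,\qquad c_2=c_2(d,K_0)\in(0,1].
\]
One of $A$ and $A^c$ has measure at least $\frac12$. Hence $Q^\gamma_{t,t+1}1_A(x)-Q^\gamma_{t,t+1}1_A(y)\le1-c_2/4$ for all $x,y,A$, and $Q^\gamma_{t,t+1}$ contracts oscillations by the factor $1-c_2/4$. For $s-t>1$ we have
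\[
\|DQ^\gamma_{t,s}\psi\|\le C\operatorname{osc}(Q^\gamma_{t+1,s}\psi)\le C(1-c_2/4)^{s-t-2}\operatorname{osc}\psi.
\]
Since $\operatorname{osc}\psi\le\min(2\|\psi\|,\pi\sqrt d\,\|D\psi\|)$, \eqref{grad} follows.
\end{proof}

As $\kappa\le\frac12$, the kernel $k$ satisfies
\begin{equation}\label{kint}
\int_0^\infty k(\tau)e^{\lambda\tau}d\tau\le\frac{3C_0}{\kappa-\lambda},\qquad0\le\lambda<\kappa .
\end{equation}
For a random field $\gamma$ we apply Lemma \ref{mix} for each $\omega$. The Picard iteration shows that $Q^\gamma_{t,s}$ is jointly measurable and depends only on $\gamma$ restricted to $[t,s]$.

The gradient $p$ of the value function of (LLD) will be the solution of
\begin{equation}\label{peq}
p_t=\E_t\Big[DS_{T-t}g+\int_t^TDS_{s-t}H_s(\cdot,p_s(\cdot),m_s)\,ds\Big].
\end{equation}
Conditional expectations are taken in the separable space $C(\T^d;\R^d)$, and we use their progressive versions. The right side of \eqref{peq} defines $p_t$ for every $t$.

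\begin{lemma}\label{back}
For each $m$, equation \eqref{peq} has a unique bounded progressive solution. For each $t$, almost surely, $\|p_t\|\le C_1:=C_0K(1+3/\kappa)$. Let $p'$ be the solution for another process $m'$ and a $\G_T$-measurable terminal field $g'$ that is bounded in $C^1$. Then
\begin{equation}\label{pstab}
\|p_t-p'_t\|\le\E_t\Big[C_0e^{-\kappa(T-t)}\|Dg-Dg'\|+(1+C_1)L\int_t^Tk(s-t)|m_s-m'_s|\,ds\Big].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Hlip}, \eqref{heat} and \eqref{a}, the right side of \eqref{peq} is a contraction in the norm $\esssup_{t,\omega}e^{at}\|p_t\|$. This gives existence and uniqueness. The same applies to the linear equation
\begin{equation}\label{lin}
q_t=\E_t\Big[DS_{T-t}\psi+\int_t^TDS_{s-t}(\gamma_s\cdot q_s+r_s)\,ds\Big],
\end{equation}
where $\gamma,r$ are bounded progressive fields, $|\gamma|\le K_0$, and $\psi$ is $\G_T$-measurable and bounded in $C^1$. We claim that its solution is
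\begin{equation}\label{rep}
q_t=\E_t\widetilde q_t,\qquad\widetilde q_t=DQ^\gamma_{t,T}\psi+\int_t^TDQ^\gamma_{t,s}r_s\,ds .
\end{equation}
By \eqref{Qeq} and Fubini's theorem, $\widetilde q$ solves \eqref{lin} with $\E_t$ removed. Since $\gamma_s$ is $\G_s$-measurable,
\[
\E_t[DS_{s-t}(\gamma_s\cdot\widetilde q_s)]=\E_t[DS_{s-t}(\gamma_s\cdot\E_s\widetilde q_s)]\qquad(s>t).
\]
So $\E_t\widetilde q_t$ solves \eqref{lin}, which proves \eqref{rep}.

Write $H_s(x,p_s,m_s)=\gamma_s\cdot p_s+H_s(x,0,m_s)$, where
\[
\gamma_s=\big[H_s(x,p_s,m_s)-H_s(x,0,m_s)\big]\,p_s/|p_s|^2
\]
and $\gamma_s=0$ where $p_s=0$. Then $|\gamma|\le K_0$, and \eqref{rep}, \eqref{grad} and \eqref{kint} give $\|p_t\|\le C_1$. In the same way,
\[
H_s(x,p_s,m_s)-H_s(x,p'_s,m'_s)=\gamma_s\cdot(p_s-p'_s)+r_s
\]
for another field $|\gamma|\le K_0$, where $r_s=H_s(x,p_s,m_s)-H_s(x,p_s,m'_s)$. By \eqref{Hlip}, $\|r_s\|\le(1+C_1)L|m_s-m'_s|$. Applying \eqref{rep} and \eqref{grad} to $q=p-p'$ gives \eqref{pstab}.
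\end{proof}

\begin{lemma}\label{ver}
Fix $m$ and let $p$ solve \eqref{peq}. There is a number $v$ such that, on every admissible system and for every process $dx_t=\beta_tdt+dW_t$ with $\beta$ bounded and $(\F_t)$-progressive,
\begin{equation}\label{verif}
\E[g(x_T)]=v+\E\int_0^T\big[p_t(x_t)\cdot\beta_t-H_t(x_t,p_t(x_t),m_t)\big]dt .
\end{equation}
Problem {\rm(LLD)} has value $v$. A pair is optimal if and only if $u_t=\bar u_t(x_t)$ a.e., where $\bar u_t(x)=\widehat u_t(x,p_t(x),m_t)$, and such a pair exists.
\end{lemma}

\begin{proof}
Put
\begin{equation}\label{w}
w_t=S_{T-t}g+\int_t^TS_{s-t}H_s(\cdot,p_s,m_s)\,ds,\qquad v=\E\int w_0\,d\mu_0 .
\end{equation}
The field $w$ is $\G_\infty$-measurable, and (A1) gives $\E[Dw_t|\F_t]=\E_t[Dw_t]=p_t$. Hence $\E[Dw_t(x_t)\cdot\beta_t]=\E[p_t(x_t)\cdot\beta_t]$, and \eqref{verif} follows from \eqref{ito}. Taking $\beta_t=b_t(x_t,u_t,m_t)$, we get
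\[
J(u)=v+\E\int_0^T\big[h_t(x_t,u_t,p_t(x_t),m_t)-H_t(x_t,p_t(x_t),m_t)\big]dt .
\]
By (H2), the integrand is nonnegative and vanishes exactly when $u_t=\bar u_t(x_t)$. Girsanov's theorem on a product extension produces a pair with this property.
\end{proof}

By Lemmas \ref{mix} and \ref{ver}, every optimal state has the same conditional law $\mu_t$ given $\G_\infty$. The map $\Phi$ is thus well defined, and it is computed from
\begin{equation}\label{nce}
\left\{
\begin{aligned}
&m=\nu*z,\qquad p\text{ solves \eqref{peq}},\qquad\bar u_t(x)=\widehat u_t(x,p_t(x),m_t),\\
&\gamma_t(x)=b_t(x,\bar u_t(x),m_t),\qquad\mu_t=\mu_0Q^\gamma_{0,t},\\
&\Phi(z)_t=\int\varphi_t(x,\bar u_t(x))\,\mu_t(dx).
\end{aligned}\right.
\end{equation}
Together with $\Phi(z)=z$, this is the NCE system. For a process $f$ with values in a normed space, let
\[
[f]_\lambda=\esssup_{(t,\omega)\in[0,T]\times\Omega}e^{-\lambda t}|f_t|,
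\]
where fields are measured in $\|\cdot\|$.

\begin{lemma}\label{contr}
Let $\Phi'$ be defined by \eqref{nce} with a terminal field $g'$ as in Lemma \ref{back}. For $0\le\lambda<\kappa$ and all progressive $Z$-valued $z,z'$,
\[
[\Phi(z)-\Phi'(z')]_\lambda\le\frac{CL\,\widehat\nu(\lambda)}{\kappa-\lambda}[z-z']_\lambda+Ce^{-\lambda T}\esssup_\omega\|Dg-Dg'\| .
\]
The constant $C$ depends only on $K$, $C_0$ and a positive lower bound for $\kappa$.
\end{lemma}

\begin{proof}
Let $\delta$ denote the difference between unprimed and primed quantities. The two histories agree, so
\begin{equation}\label{shift}
e^{-\lambda t}|\delta m_t|\le\int_{[0,t]}e^{-\lambda s}\,e^{-\lambda(t-s)}|\delta z_{t-s}|\,\nu(ds)\le\widehat\nu(\lambda)[\delta z]_\lambda .
\end{equation}
From \eqref{pstab}, \eqref{kint} and $e^{-\lambda t-\kappa(T-t)}\le e^{-\lambda T}$ we obtain
\begin{equation}\label{pw}
[\delta p]_\lambda\le\frac{CL}{\kappa-\lambda}[\delta m]_\lambda+C_0e^{-\lambda T}\esssup_\omega\|D\delta g\| .
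\end{equation}
By (H1), (H2) and $\|p_t\|\le C_1$,
\begin{equation}\label{uw}
[\delta\bar u]_\lambda+[\delta\gamma]_\lambda\le C\big([\delta p]_\lambda+L[\delta m]_\lambda\big).
\end{equation}
Apply \eqref{ito} to $w_s=Q^{\gamma'}_{s,t}\psi$ along the diffusion with drift $\gamma$. This gives
\[
\int\psi\,d(\mu_t-\mu'_t)=\int_0^t\!\!\int DQ^{\gamma'}_{s,t}\psi\cdot\delta\gamma_s\,d\mu_s\,ds .
\]
Take $\psi=\xi(\varphi_t(\cdot,\bar u'_t(\cdot)))$ with $\xi$ in the unit ball of $\mathcal E^*$, so that $\|\psi\|\le1$. Then \eqref{grad} yields
\[
|\Phi(z)_t-\Phi'(z')_t|\le K\|\delta\bar u_t\|+\int_0^tk(t-s)\|\delta\gamma_s\|\,ds .
\]
Since $\lambda\ge0$, it follows that $[\Phi(z)-\Phi'(z')]_\lambda\le K[\delta\bar u]_\lambda+3C_0\kappa^{-1}[\delta\gamma]_\lambda$. Combining this with \eqref{shift}--\eqref{uw} and $\kappa-\lambda\le1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
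Take $\kappa$ from Lemma \ref{mix} and put $C_*=C(1+K+C_1)$, with $C$ from Lemma \ref{contr}. The dependence of the constants, including the last assertion of the theorem, follows from these lemmas.

The progressive $Z$-valued processes form a complete metric space for $[\cdot]_\lambda$, of diameter at most $2$. By Lemma \ref{contr}, $\Phi$ is a $\varrho$-contraction on it. This gives existence, uniqueness and (ii).

Since $W^0$ is a $(\G_t)$-Brownian motion, $\E_t$ maps functionals of $W^0$ to functionals of $(W^0_s)_{s\le t}$. If $z$ is adapted to $W^0$, then so are the Picard iterates for \eqref{peq} started from zero, and hence so is $\Phi(z)$. Starting (ii) from a constant shows that the equilibrium is strong.

For (iii), let $p'$ and $w'$ be given by \eqref{peq} and \eqref{w} for the equilibrium on $[0,T']$. Put $g'=\E_Tw'_T$, so that $\|Dg'\|=\|p'_T\|\le C_1$. By the semigroup and tower properties, $p'$ solves \eqref{peq} on $[0,T]$ with terminal field $g'$. Thus $z'=\Phi'(z')$ on $[0,T]$, and Lemma \ref{contr} gives
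\[
[z-z']_\lambda\le\varrho[z-z']_\lambda+C_*e^{-\lambda T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In case (a) take $\lambda=\kappa-1/\theta$, so that $\widehat\nu(\lambda)\le e^{1-\kappa\theta}$. If $L\ge e$ and $\kappa\theta\ge\log L+\log\log L+c$ with $c\ge0$, then $L\kappa\theta e^{-\kappa\theta}\le(2+c)e^{-c}$, which is as small as we wish for large $c$. In case (b) take $\lambda=\kappa/2$, so that $\widehat\nu(\lambda)<2/(\kappa\theta)$.
\end{proof}

\begin{remark}
When $\lambda>0$, part (iii) shows that the equilibria converge as $T\to\infty$, exponentially fast on bounded time intervals. The limit does not depend on the terminal cost, although there is no discounting. We do not claim that it converges as $t\to\infty$, or that it forgets $(\mu_0,\eta)$.
\end{remark}

\section{$\epsilon$-Nash equilibrium analysis}

We now return to Problem (LD), still in the translated variables.

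\begin{theorem}\label{nash}
Assume {\rm(H1)--(H2)} and \eqref{cond}, and let $\mathcal E$ be a Hilbert space. Let $z$ be the equilibrium and $\bar u$ its feedback. Then the decentralized strategies $\bar u^i_t=\bar u_t(x^i_t)$ form an $\epsilon$-Nash equilibrium of {\rm(LD)} with $\epsilon=C_T/\sqrt N$. The constant $C_T$ depends only on $d,K_0,K,L,T$.
\end{theorem}

By symmetry we may let $\mathcal A_1$ use an arbitrary strategy $u^1$ while the others use $\bar u^j$. The following lemma uses the relative entropy method of \cite{JW}.

\begin{lemma}\label{chaos}
Uniformly in $u^1$, we have $\E\int_0^T|m^1_t-m_t|^2dt\le C_T/N$.
\end{lemma}

\begin{proof}
Let $n=N-1$. Let $P^N$ be the law of the system, and let $P^*$ be the law obtained with the same strategies when each $m^j$ in the drifts is replaced by $m$. Under $P^*$ and given $\G_\infty$, the states $x^2,\dots,x^N$ are independent with marginals $\mu_t$. So, for a.e.\ $t$, the difference $z^1_t-z_t$ is an average of $n$ conditionally independent centered variables of norm at most $2$. Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{Pi} gives $P^*(|z^1_t-z_t|\ge r)\le2e^{-nr^2/8}$. Hence
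\[
\E^*\exp\big(n|z^1_t-z_t|^2/16\big)\le3 .
\]
Let $\mathcal H_t$ be the relative entropy of $P^N$ with respect to $P^*$ up to time $t$, and let $e_t=\E^N|z^1_t-z_t|^2$. The entropy inequality gives $e_t\le16(\mathcal H_t+\log3)/n$.

By Jensen's inequality, $\int_0^t|m^j_s-m_s|^2ds\le\int_0^t|z^j_s-z_s|^2ds$. Also $|z^j_s-z^1_s|\le2/n$. Girsanov's formula then gives
\[
\mathcal H_t\le\frac{L^2}2\sum_{j=1}^N\E^N\!\int_0^t|m^j_s-m_s|^2ds\le L^2N\int_0^t\Big(e_s+\frac4{n^2}\Big)ds .
\]
By Gronwall's lemma, $\mathcal H_T\le C_T$. Thus $e_t\le C_T/N$ for a.e.\ $t$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nash}]
Under $P^N$, the filtration of the whole game and $(x^1_0,W^1)$ form an admissible system. By \eqref{verif},
\[
\mathcal J^1(u^1,\bar u^{-1})=v+\E\int_0^T\big[h_t(x^1_t,u^1_t,p_t(x^1_t),m^1_t)-H_t(x^1_t,p_t(x^1_t),m_t)\big]dt .
\]
By Lemma \ref{chaos}, replacing $m^1$ by $m$ changes the right side by at most $C_T/\sqrt N$. After this replacement the integrand is nonnegative, and it is zero for $u^1=\bar u^1$.
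\end{proof}

\section{Special cases}

\textbf{Case I: the quadratic Hamiltonian.} Let
\[
b=u\in\R^d,\qquad\ell=\tfrac12|u|^2+f(t,x,m),\qquad\varphi=\varphi(x),
\]
and allow all bounded controls in (LLD). For $\sigma^0=0$, $\varphi(x)=\delta_x$ and $\nu=\delta_\theta$, this corresponds to the classical MFG system with a delayed coupling:
\[
-\partial_tV-\tfrac12\Delta V+\tfrac12|DV|^2=f(t,x,\mu_{t-\theta}),\qquad\partial_t\mu-\tfrac12\Delta\mu-\operatorname{div}(\mu DV)=0 .
\]

\begin{proposition}
Let $f$ be Borel and $L$-Lipschitz in $m$, with $|f|\le K$ and $|Dg|\le K$. Then Theorem \ref{main}{\rm(i)--(iii)} and Corollary \ref{cor} hold for this game, with $\kappa$ and $C_*$ depending only on $(d,K)$.
\end{proposition}

\begin{proof}
First restrict the controls to the closed ball $U$ of radius $R=\sqrt d\,(\pi+1)K$. Then (H1)--(H2) hold with the same $L$ and with the other constants depending only on $(d,K)$. It suffices to show that $|p|\le R$ for every $m$. In that case $-p$ minimizes $h$ over all of $\R^d$, and \eqref{verif} shows that the restricted and unrestricted problems have the same optimal pairs.

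We use a reflection coupling with a common control, as in \cite{Co}. The proof of Lemma \ref{ver}, run from time $t$, shows that $V_t(x)=\E_tw_t(x)$ is the minimal conditional cost from $(t,x)$. Also $DV_t=p_t$. Fix $0<r<2\pi$ and a signed coordinate vector $e$. Let $(x_s,u_s)$ be optimal from $(t,x)$, with Brownian motion $W$. Let $\tau$ be the exit time of
\[
\xi_s=r-2e\cdot(W_s-W_t)
\]
from $(0,2\pi)$. Then $y_s=x_s+\xi_{s\wedge\tau}e$ is an admissible state from $(t,x+re)$ with the same control $u$. It is driven by $W$ reflected in the direction $e$ until time $\tau$, and it equals $x_s$ on the torus after $\tau$. We have $\E_t[\tau-t]=r(2\pi-r)/4$ and $\E_t[\xi_{T\wedge\tau}]=r$. Therefore
\[
V_t(x+re)-V_t(x)\le2K\,\E_t[\tau-t]+K\,\E_t[\xi_{T\wedge\tau}]\le(\pi+1)Kr,
\]
and $|p|\le R$ follows.
\end{proof}

\begin{remark}
Let $\sigma^0=0$ and let $f$ be independent of $t$. Each stationary solution of the undelayed ergodic system is also an equilibrium of the delayed game, when its own law is taken as history and initial law, and its own potential as terminal cost. There can be many such solutions, as in the Kuramoto game with strong interaction \cite{CC}. This separates the long-delay regime from the small-interaction regime of \cite{CCDE}, in which the stationary solution is unique.
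\end{remark}

\textbf{Case II: sharpness on the circle.} Let $d=1$, $\sigma^0=0$, $\nu=\delta_\theta$, $Z=[-1,1]$, $\eta=0$, $g=0$, let $\mu_0$ be uniform, and take
\[
U=[-1/\theta,1/\theta],\qquad b=u,\qquad\ell=\tfrac12u^2-\tanh(Lm)\cos x,\qquad\varphi=\cos x .
\]
For $\theta\ge4c_1$, (H1)--(H2) hold with $K=2$ and $K_0=1/\theta$. In Theorem \ref{main} we may then take an absolute constant $C_*$ and $\kappa=\frac12-c_1/\theta$. Thus $L\theta e^{-\kappa\theta}=e^{c_1}L\theta e^{-\theta/2}$.

\begin{proposition}\label{sharp}
There is an absolute constant $c>0$ such that the following hold for $\theta\ge4c_1$.
\begin{itemize}
\item[(a)] If $L\theta e^{-\theta/2}\le c$, the game has exactly one equilibrium on every horizon.
\item[(b)] If $L\theta e^{-\theta/2}\ge4$, it has at least three deterministic equilibria for $T=2\theta$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is Corollary \ref{cor}(a). For (b), note that when $T=2\theta$ only the restriction of $z$ to $[0,\theta]$ enters $m$. So it suffices to find three fixed points of the map $\Psi(z)=\Phi(z)|_{[0,\theta]}$. This map is defined on all of $C[0,\theta]$, because $\ell$ satisfies the same bounds for all real $m$. By It\^o's formula, $\Psi(z)_0=0$ and
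\begin{equation}\label{psi}
\frac d{dt}\Psi(z)_t=-\frac12\Psi(z)_t-\int\sin x\;\bar u_t(x)\,\mu_t(dx).
\end{equation}
Hence $\Psi$ takes values in a compact subset of the unit ball of $C[0,\theta]$. It is continuous by Lemma \ref{contr}. The symmetry $x\mapsto x+\pi$ shows that it is odd.

We compute its derivative at $0$. Let $\varepsilon=\sup|z|$. By \eqref{pstab}, $\|p_t\|=O(\varepsilon)$. For small $\varepsilon$ the constraint on $u$ is therefore inactive, so $\bar u=-p$ and $H=-Lm\cos x+O(\varepsilon^2)$. Then \eqref{peq} gives, for $t\le\theta$,
\[
p_t(x)=Le^{(t-\theta)/2}I(z)\sin x+O(\varepsilon^2),\qquad I(z)=\int_0^\theta e^{-s/2}z_s\,ds .
\]
The law $\mu_t$ is within $O(\varepsilon)$ of the uniform law in total variation. Solving \eqref{psi}, we find
\[
\Psi(z)_t=\tfrac12Le^{-\theta/2}\big(e^{t/2}-e^{-t/2}\big)I(z)+O(\varepsilon^2).
\]
So the Fr\'echet derivative of $\Psi$ at $0$ has rank one. Its nonzero eigenvalue is simple and equals
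\[
\tfrac12Le^{-\theta/2}\big(\theta-1+e^{-\theta}\big)>\tfrac14L\theta e^{-\theta/2}\ge1 .
\]
The fixed point $0$ is thus isolated, with Leray--Schauder index $-1$. The degree of $\mathrm{Id}-\Psi$ on the ball of radius $2$ is $1$. So there is a fixed point $z\ne0$, and $-z$ is a third one.
\end{proof}

For this family, therefore, neither the exponent nor the factor $\theta$ in \eqref{intro} can be improved.

\medskip
\textbf{Case III: the LQG game.} The model of \cite{LW} has states in $\R^n$ and reads
\begin{align*}
dx^i_t&=\Big[A_tx^i_t+\widetilde A_tx^i_{t-\delta}+B_tu^i_t+\widetilde B_tu^i_{t-\theta}+\frac1{N-1}\sum_{j\ne i}\widehat B_tu^j_{t-\theta}\Big]dt+\sigma_tdW^i_t+\sigma^0_tdW^0_t,\\
\mathcal J^i&=\frac12\E\Big[\int_0^T\big(\bar R_tx^i_t\cdot x^i_t+\bar N_tu^i_t\cdot u^i_t\big)dt+Mx^i_T\cdot x^i_T\Big].
\end{align*}
Up to a constant, the delayed cost terms of \cite{LW} are absorbed in $\bar R_t=R_t+\widetilde R_{t+\delta}$ and $\bar N_t=N_t+\widetilde N_{t+\theta}$. We take bounded deterministic coefficients and initial data, with $M\ge0$ and $\bar N$ uniformly positive definite. In this case $(\G_t)$ is the augmented filtration of $W^0$, and $\|\cdot\|$ denotes the supremum in $t$ of the operator norm.

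Put $B'=\widetilde B+\widehat B$. Conditioning the Hamiltonian system of \cite[Theorem 3.1]{LW} on $W^0$ and imposing consistency gives
\begin{equation}\label{lq}
\left\{
\begin{aligned}
dx_t&=\big[A_tx_t+\widetilde A_tx_{t-\delta}+B_tu_t+B'_tu_{t-\theta}\big]dt+\sigma^0_tdW^0_t,\\
dy_t&=-\big[A_t^\top y_t+\widetilde A_{t+\delta}^\top\E_ty_{t+\delta}+\bar R_tx_t\big]dt+\zeta_tdW^0_t,\\
u_t&=-\bar N_t^{-1}\big(B_t^\top y_t+\widetilde B_{t+\theta}^\top\E_ty_{t+\theta}\big),\qquad t\in[0,T],\\
y_T&=Mx_T,\qquad y_t=0\quad(t>T).
\end{aligned}\right.
\end{equation}
Here $x$ is prescribed on $[-\delta,0]$ and $u$ on $[-\theta,0)$. This is the sum of the two NCE systems of \cite{LW}. A solution is an adapted square-integrable triple $(x,y,\zeta)$. We add one assumption.
\begin{description}
\item[(H3)] There are $q,b_0>0$ such that $\bar R_t\ge qI$ and $|\bar N_t^{-1/2}B_t^\top y|\ge b_0|y|$ for all $t,y$.
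\end{description}
For $\lambda\in\R$ define
\begin{gather*}
G^\pm_t=\tfrac12\bar N_t^{-1/2}\big(e^{\lambda\theta}\widetilde B_{t+\theta}\pm e^{-\lambda\theta}B'_{t+\theta}\big)^\top,\\
\Gamma(\lambda)=\big(b_0-\|G^+\|\big)_+^2-\|G^-\|^2,\qquad\alpha(\lambda)=|\lambda|+\|\widetilde A\|\sinh(|\lambda|\delta).
\end{gather*}

\begin{theorem}\label{lqg1}
Assume {\rm(H3)}. If $q\,\Gamma(\lambda)>\alpha(\lambda)^2$ for some $\lambda\in\R$, then \eqref{lq} has a unique solution for every $T$. With $\delta$ and the bounds on the coefficients fixed, this condition holds for all sufficiently large $\theta$ provided that
\begin{equation}\label{BB}
4\,\|\bar N^{-1}\|\,\|\widetilde B\|\,\|\widetilde B+\widehat B\|<b_0^2 .
\end{equation}
In particular, when $\widetilde B=0$ it holds for every $\widehat B$ and all large $\theta$.
\end{theorem}

\begin{proof}
Let $\mathbb H$ be the space of progressive square-integrable $\R^n$-valued processes on $[0,T]$. The inner products $\langle f,f'\rangle_\lambda=\E\int_0^Te^{-2\lambda t}f_t\cdot f'_t\,dt$ give equivalent norms $\|\cdot\|_\lambda$ on it.

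For $f\in\mathbb H$, solve $\dot x=Ax+\widetilde Ax_{\cdot-\delta}+f$ with zero initial data. Then solve the backward equation of \eqref{lq}, in steps of length $\delta$, and put $\mathcal Cf=y$. For $y\in\mathbb H$, extended by zero after $T$, put
\[
(\mathcal By)_t=B_tv_t+B'_tv_{t-\theta},\qquad v_t=1_{\{t\ge0\}}\bar N_t^{-1}\big(B_t^\top y_t+\widetilde B_{t+\theta}^\top\E_ty_{t+\theta}\big).
\]
Both operators are bounded on $\mathbb H$. System \eqref{lq} is equivalent to $(I+\mathcal C\mathcal B)y=y^0$, where $y^0\in\mathbb H$ is determined by the data.

Let $y=\mathcal Cf$. It\^o's formula for $e^{-2\lambda t}x_t\cdot y_t$, with a time shift in the delayed term, gives
\[
\langle y,f\rangle_\lambda=e^{-2\lambda T}\E[Mx_T\cdot x_T]+\langle\bar Rx,x\rangle_\lambda+2\lambda\langle x,y\rangle_\lambda+(1-e^{-2\lambda\delta})\langle x,\widetilde A^\top_{\cdot+\delta}y_{\cdot+\delta}\rangle_\lambda .
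\]
Since $\|y_{\cdot+\delta}\|_\lambda\le e^{\lambda\delta}\|y\|_\lambda$, we get, with $\alpha=\alpha(\lambda)$,
\begin{equation}\label{C}
\langle\mathcal Cf,f\rangle_\lambda\ge q\|x\|_\lambda^2-2\alpha\|x\|_\lambda\|y\|_\lambda\ge-\frac{\alpha^2}q\|\mathcal Cf\|_\lambda^2 .
\end{equation}
Next let $y\in\mathbb H$ and $w_t=e^{-\lambda\theta}\E_ty_{t+\theta}$, so that $\|w\|_\lambda\le\|y\|_\lambda$. A time shift gives
\begin{equation}\label{B}
\begin{aligned}
\langle\mathcal By,y\rangle_\lambda&=\big\langle v,\;B^\top y+e^{-\lambda\theta}(B'_{\cdot+\theta})^\top w\big\rangle_\lambda\\
&=\|\bar N^{-1/2}B^\top y+G^+w\|_\lambda^2-\|G^-w\|_\lambda^2\ \ge\ \Gamma\|y\|_\lambda^2,
\end{aligned}
\end{equation}
where $\Gamma=\Gamma(\lambda)>0$.

For $\tau\in[0,1]$ let $\mathcal B_\tau=(1-\tau)\Gamma I+\tau\mathcal B$, which satisfies the same lower bound. Suppose $y+\mathcal C\mathcal B_\tau y=r$. Pairing with $\mathcal B_\tau y$ and using \eqref{C} and \eqref{B}, we obtain
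\[
\Gamma\|y\|_\lambda^2-\frac{\alpha^2}q\|r-y\|_\lambda^2\le\langle r,\mathcal B_\tau y\rangle_\lambda .
\]
As $\Gamma>\alpha^2/q$, this yields $\|y\|_\lambda\le C\|r\|_\lambda$ uniformly in $\tau$. Inequality \eqref{C} with $\lambda=0$ and the Lax--Milgram lemma show that $I+\Gamma\mathcal C$ is invertible on $\mathbb H$. By the method of continuity, so is $I+\mathcal C\mathcal B$.

Finally, under \eqref{BB} there are $s,\varepsilon>0$ with $\|\bar N^{-1}\|^{1/2}(s\|\widetilde B\|+s^{-1}\|B'\|)\le b_0-\varepsilon$. Take $\lambda=\theta^{-1}\log s$. Then $\|G^+\|+\|G^-\|\le b_0-\varepsilon$, so $\Gamma(\lambda)\ge\varepsilon^2$. Meanwhile $\alpha(\lambda)\to0$ as $\theta\to\infty$.
\end{proof}

\begin{theorem}\label{lqg2}
Consider the scalar model with $A=\widetilde A=\widetilde B=M=0$, $B=\bar N=1$, $\bar R=q>0$, $\widehat B=-\rho<0$, and a constant $\sigma^0\ne0$. Put $\omega=\sqrt{1+q\theta^2}$ and
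\[
\rho_*(\theta)=\frac1q\max_{\lambda\ge0}\,(q-\lambda^2)e^{\lambda\theta}=\frac{2e^{\omega-1}}{\omega+1}.
\]
If $\rho<\rho_*(\theta)$, then \eqref{lq} has a unique solution for every $T$. If $\rho>\rho_*(\theta)$, there is $T_*<\infty$ such that \eqref{lq} has no solution for any $T\ge T_*$.
\end{theorem}

\begin{proof}
The maximum is attained at $\lambda=(\omega-1)/\theta$, which gives the formula for $\rho_*$. Here $\Gamma(\lambda)=1-\rho e^{-\lambda\theta}$ whenever this number is positive, and $\alpha(\lambda)=|\lambda|$. So the first assertion follows from Theorem \ref{lqg1}.

Let $\rho>\rho_*$. Then $\Delta(\lambda)=\lambda^2-q+q\rho e^{-\lambda\theta}$ is positive on $[0,\infty)$. Let $F$ solve
\[
\ddot F(t)=qF(t)-q\rho F(t-\theta)\quad(t>0),\qquad F=0\text{ on }(-\infty,0],\qquad\dot F(0+)=1 .
\]
Then $F\in C^2[0,\infty)$ grows at most exponentially, and its Laplace transform is $1/\Delta$.

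We claim that $\dot F$ has a positive zero. The argument is a classical one from the oscillation theory of delay equations. If there were no zero, $F$ would be positive and increasing, and its transform would have an abscissa of convergence $\lambda_0\in[0,\infty)$. By Landau's theorem \cite[Chapter II, \S5]{Wi}, the transform of a nonnegative function is singular at its abscissa of convergence. But $1/\Delta$ is analytic near $\lambda_0$, a contradiction. Let $T_*$ be the first positive zero of $\dot F$. Then $F(T_*)>0$.

Suppose that \eqref{lq} has a solution for some $T\ge T_*$. Then $y_0$ is deterministic and, up to a deterministic forcing term from the history,
\[
dx_t=\big(-y_t+\rho\,y_{t-\theta}1_{\{t\ge\theta\}}\big)dt+\sigma^0dW^0_t,\qquad dy_t=-qx_tdt+\zeta_tdW^0_t .
\]
For the corresponding deterministic system started at $(X_0,Y_0)$, the second component is $Y_0\dot F-qX_0F$. Variation of constants therefore gives
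\[
y_T=\E y_T+\int_0^T\big[\dot F(T-r)\zeta_r-q\sigma^0F(T-r)\big]dW^0_r .
\]
Since $y_T=0$, the integrand vanishes a.e. Near $r_*=T-T_*\in[0,T)$ we have $|\dot F(T-r)|\le C|r-r_*|$, while $F(T-r)$ is bounded away from zero. Hence $|\zeta_r|\ge c/(r-r_*)$ for a.e.\ $r$ slightly larger than $r_*$, with $c>0$. This contradicts the square integrability of $\zeta$.
\end{proof}

\begin{remark}
This example satisfies the standing hypotheses of \cite{LW}. For instance, with $q=\theta=1$ we have $\rho_*\approx1.25$, so $\widehat B=-2$ leaves no equilibrium on long horizons. The critical coupling $\rho_*(\theta)$ tends to $1$ as $\theta\to0$, and it grows like $e^{\sqrt q\,\theta}/\theta$ as $\theta\to\infty$. This is the law \eqref{intro} again, with $\kappa$ replaced by the closed-loop decay rate $\sqrt q$. We do not treat the borderline case $\rho=\rho_*$, and we do not claim that the criterion of Theorem \ref{lqg1} is necessary for other coefficients.
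\end{remark}

\end{document}
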